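# The Scaling Law of Genie-Aided Polar Decoding on Almost Every Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes are commonly assumed to obey a scaling law in which the error probability depends only on the gap to capacity multiplied by $N^{1/\mu}$. The actual law is determined here for the binary erasure channel, under successive cancellation decoding with any fixed number $k$ of helps from a genie. For every erasure probability, the number of helps needed is asymptotically Poisson. For Lebesgue-almost every erasure probability, the gap at a fixed error probability is asymptotic to $N^{-1/\mu}(\log N)^{\gamma}$, multiplied by a channel constant and a periodic function of $\log\log N$, where $\gamma=-\log_2(2^{1-1/\mu}-1)>0$. For these channels, the error probability falls from 1 to 0 in a window narrower than the gap by a factor of order $\log N$, and its limit in this window is found for every $k$. Hence the assumed law holds there only in a degenerate form, and a fixed number of helps changes neither the exponent nor the leading constant. No scaling assumption is used.

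## I. Introduction

***Scaling Laws and Mother Curves.*** Consider codes of block length $N$ and rate $R$ on a channel of capacity $I(W)$. They obey a scaling law with exponent $\mu$ and mother curve $f$ if the block error probability satisfies
$$P_e\to f(z)\qquad\text{whenever } N\to\infty \text{ and } N^{1/\mu}(I(W)-R)\to z. \tag{1}$$
For optimal codes, $\mu=2$ and $f$ is a Gaussian tail [3]. It is natural to ask for an equally precise description of polar codes [2].

***Lists and Genies.*** Prompted by the gains of list decoding [4], Mondelli, Hassani, and Urbanke [1] asked whether a list can change $\mu$. For the binary erasure channel (BEC), they considered a successive cancellation (SC) decoder that may ask a genie for $k$ erased bits. They proved that, if (1) holds for $k=0$, then the error probability with $k$ helps is asymptotically between $(3/16)^{2^k-1}f^{2^k}$ and $f$. This leaves open whether (1) holds with a nontrivial $f$, and what the mother curves are.

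***Polar Codes on the Erasure Channel.*** Korada, Montanari, Telatar, and Urbanke [5] postulated that the fraction of unpolarized channels is asymptotic to a multiple of $N^{-1/\mu}$. Under this *scaling assumption*, they estimated $\mu\approx3.627$, bounded $P_e$, and studied the asymptotics of the limit functions. Rigorous bounds on the exponent appear in [6], [7]. The expansion $I(W)-R\sim\alpha N^{-1/\mu}$ at fixed $P_e$ is recorded as a widely accepted conjecture in [8, Eq. (10)]. Bastani Parizi and Telatar [9] derived recursions for the correlations between synthetic channels and showed that the union bound is tight at fixed rates below capacity.

***Contribution of the Present Work.*** For every BEC, we show that the number of helps is asymptotically Poisson. For almost every BEC, we find the location, the width, and the shape of the transition for each fixed $k$. For those channels, the conjectured expansion misses a power of $\log N$, and (1) has no nontrivial mother curve.

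The second result requires a count of the synthetic channels with a power-saving error, uniformly down to polynomially small erasure probabilities. We obtain it by running polarization backwards. The dimension step of the proof follows Hochman [10], Rapaport [11], and Feng and Hu [12]. Separating compositions through their limiting shapes is related to [13]. The use of decoupling [14] for projections follows [15]–[17].

***Organization.*** Section II states the results, and Sections III to V prove them. Section VI concludes. Five technical lemmas are proved in the Appendix.

## II. Main Results for Genie-Aided SC Decoding

Let $N=2^n$, $t_0(v)=2v-v^2$, and $t_1(v)=v^2$. On the ${\rm BEC}(\varepsilon)$, the synthetic channel indexed by $s\in\{0,1\}^n$ has erasure probability $Z_s=t_{s_n}\circ\cdots\circ t_{s_1}(\varepsilon)$. The information set consists of $NR$ words with the smallest $Z_s$, and $\Lambda(N,R,\varepsilon)$ is the sum of $Z_s$ over this set.

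As in [1], $P_e^{\rm SC}(N,R,\varepsilon,k)$ is the probability that more than $k$ information channels erase. Put
$$\Pi_k(\lambda)=1-e^{-\lambda}\sum_{i=0}^k\frac{\lambda^i}{i!}.$$
We write $\log$ for $\log_2$. The letters $C,c$ denote positive constants that may change from line to line.

### A. Poisson Law

**Theorem 1 (Poisson law - any BEC).** For every $\varepsilon\in(0,1)$ and every fixed $k\ge0$,
$$\lim_{n\to\infty}\ \max_R\ \bigl|P_e^{\rm SC}(N,R,\varepsilon,k)-\Pi_k(\Lambda(N,R,\varepsilon))\bigr|=0.$$

Thus a limiting SC error probability $f$ becomes $\Pi_k(-\ln(1-f))$ with $k$ helps. For small $f$, this is about $f^{k+1}/(k+1)!$.

### B. Scaling Law and Mother Curves

The constants in the law come from the following lemma, proved in Appendix A.

**Lemma 1 (Eigenfunction).** There are $\rho\in[3/2,\,1+2^{-1/2}]$ and a concave function $\psi:(0,1)\to(0,1]$, with $\psi(y)=\psi(1-y)$ and $\psi(1/2)=1$, such that
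$$2\rho\,\psi(y)=(1+\sqrt y)\,\psi(\sqrt y)+(1+\sqrt{1-y})\,\psi(\sqrt{1-y}). \tag{2}$$
Define
$$\frac1\mu=1-\log\rho,\qquad \gamma=-\log(\rho-1),\qquad G(y)=\int_y^{1/2}\frac{\psi(v)\,dv}{v(1-v)}.$$
Then $\psi(e^{-u})\sim u^{\gamma-1}\Phi_0(\log u)$ and $G(e^{-u})\sim u^{\gamma}\Phi_1(\log u)$ as $u\to\infty$, where $\Phi_0,\Phi_1$ are continuous, positive, and 1-periodic.

**Theorem 2 (Scaling law - almost every BEC).** There is a function $\varphi:(0,1)\to(0,\infty)$ such that the following holds for almost every $\varepsilon$. Put $y_N=\rho^{-n}/(\varphi(\varepsilon)\psi(\rho^{-n}))$. If $z\in\mathbb R$ and
$$1-\varepsilon-R=\varphi(\varepsilon)N^{-1/\mu}\bigl(G(y_N)+(z+o(1))\,\psi(y_N)\bigr),$$
then, for every fixed $k\ge 0$,
$$P_e^{\rm SC}(N,R,\varepsilon,k)\to\Pi_k(e^{-z}).$$

For $k=0$, the mother curve is the Gumbel tail $1-\exp(-e^{-z})$.

**Corollary 1 (Gap to capacity - almost every BEC).** There is a continuous, positive, 1-periodic function $\Phi$ with the following property. For almost every $\varepsilon$, every fixed $k$, and every target $P_e\in(0,1)$, the largest rate $R^*$ meeting the target satisfies
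$$1-\varepsilon-R^*\sim\varphi(\varepsilon)\,\Phi(\log\log N)\,(\log N)^{\gamma}\,N^{-1/\mu}.$$
For these $\varepsilon$, the limit in (1) takes only the values 0 and 1, whichever exponent is used there.

The numerical estimate $\mu\approx3.627$ gives $\gamma\approx0.62$. The choices of $k$ and $P_e$ affect only a fraction $O(1/\log N)$ of the gap. Both results follow from Theorem 1 and the next formula, which involves the same $\varphi$.

**Theorem 3 (Counting formula - almost every BEC).** There is $\eta>0$ such that, for almost every $\varepsilon$ and uniformly in $y\in[N^{-2},1-N^{-2}]$,
$$\#\{s:Z_s\le y\}=N(1-\varepsilon)-N^{1-1/\mu}\bigl(\varphi(\varepsilon)G(y)+O_\varepsilon(N^{-\eta})\bigr).$$

## III. Proof of the Poisson Law for Any BEC

Both quantities in Theorem 1 increase with $R$, and $\Pi_k(\lambda)\to1$ as $\lambda\to\infty$. We may therefore assume that $\Lambda$ is bounded. Let $y$ be the largest $Z_s$ in the information set. The case $y<N^{-2}$ is trivial, so let $y\ge N^{-2}$.

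### A. Discard Step: Irregular Words

Call a value *moderate* if it lies in $[e^{-M},1-e^{-M}]$. Here $M$ is a large constant, chosen in particular so that $\varepsilon$ is moderate.

**Lemma 2 (Many descendants).** There is an absolute constant $c_1>0$ such that, for $C\log n\le\ell\le n$, at least $2^{c_1\ell-C\log n}$ words of length $\ell$ take any given moderate value into $[y/4,y/2]$.

*Proof.* Applying $t_0$ below $1/2$ and $t_1$ above $1/2$ brings a moderate value into $J=[1/4,3/4]$ in boundedly many steps, and keeps it there. Both children of a point of $J$ return to $J$ within an absolute number of steps. Hence the number of descendants in $J$ grows exponentially, at an absolute rate.

It remains to go from $J$ to the target in $O(\log n)$ steps. Write $y/2=y_0^{2^r}$ with $y_0\in(1/4,1/2]$ and $r=O(\log n)$, and put $y_i=y_0^{2^i}$. On $(0,1/2]$, the map $t_0$ multiplies by a factor in $[3/2,2]$. So three squarings and boundedly many applications of $t_0$ lead from $J$ into $[y_0/2,y_0]$. One squaring and at most two applications of $t_0$ lead from $[y_i/2,y_i]$ into $[y_{i+1}/2,y_{i+1}]$. ∎

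Let $n_j$ count the words of length $j$ with a moderate value, and let $m=\lfloor c_1n/20\rfloor$. Lemma 2 gives
$$\Lambda\ge y\,n_j\,2^{c_1(n-j)-C\log n}\qquad(j\le n-m). \tag{3}$$
In particular, $y\le2^{-c_1n/2}$ for large $n$.

Call an information word *regular* if $Z_s\ge N^{-2}$ and its value is moderate at some time $\tau$ such that $s_{n-m+1}\cdots s_\tau$ has at least $\log^2n$ runs.

**Lemma 3 (Irregular words are negligible).** The sum of $Z_s$ over irregular information words tends to 0.

*Proof.* Words with $Z_s<N^{-2}$ contribute at most $1/N$. One step at most doubles $v$ and at most doubles $1-v$. Hence all intermediate values of the other information words lie in $[N^{-3},1-N^{-3}]$.

Consider $\ell$ consecutive steps below $e^{-M}$. A letter 1 increases $\log\ln(1/v)$ by 1, and a letter 0 decreases it by at most $2/M$. So the stretch contains at most $2\ell/M+\log(3n)$ ones. For large $M$, there are at most $2^{c_1\ell/2+o(n)}$ such stretches. The same holds near 1 by symmetry.

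Let $j$ be the last moderate time in $[0,n-m]$ of an irregular word. Apart from boundedly many letters, the word after time $j$ consists of at most two such stretches and one segment with fewer than $\log^2n$ runs. The total contribution is thus at most $\sum_{j\le n-m}y\,n_j2^{c_1(n-j)/2+o(n)}$, which tends to 0 by (3). ∎

### B. Decorrelate Step: Covariance Bounds

Let $I_s$ indicate that channel $s$ erases. It is a read-once formula in the erasure pattern, with a layer of OR gates for each 0 and a layer of AND gates for each 1.

**Lemma 4 (Covariances).** Distinct information words satisfy ${\rm Cov}(I_s,I_{s'})\le y^{1/4}\sqrt{Z_sZ_{s'}}$. If both are regular and they differ within the first $n-m$ letters, then ${\rm Cov}(I_s,I_{s'})\le12n^{-2}Z_sZ_{s'}$ for large $n$.

*Proof.* Let $v$ be the common value just before the words first differ. That layer produces independent (OR, AND) pairs with correlation coefficient
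$$\alpha_0=\sqrt{\frac{v(1-v)}{(1+v)(2-v)}}\le\min\Bigl(\frac13,\sqrt{\frac v2}\Bigr).$$
Expand the two remaining formulas in their orthonormal product bases. The Cauchy–Schwarz inequality gives ${\rm Corr}(I_s,I_{s'})\le\sqrt{\alpha_s\alpha_{s'}}$. Here $\alpha_s$ is the correlation of two copies of the remaining formula of $s$ whose inputs are $\alpha_0$-correlated.

If two copies of a gate have input probability $v$ and input correlation $\alpha$, their output correlation is
$$\alpha'=\alpha\bigl(1-(E-1)(1-\alpha)\bigr). \tag{4}$$
Here $E=2/(1+v)$ for AND and $E=2/(2-v)$ for OR. This number is the derivative of the gate in the coordinate $\ln\frac v{1-v}$. For two consecutive different gates,
$$EE'\ge\min_{0\le v\le1}\frac4{(1+v)(2-v^2)}>\frac32. \tag{5}$$

We claim that $\alpha\le b(v):=(v^{1/4}-v)/(1-v)$ at every layer. This holds initially, because $b$ is increasing and $b(v^2)\ge\frac34\sqrt v$. An AND gate squares both $v$ and $v+\alpha(1-v)$. An OR gate increases $v$ and decreases $\alpha$. The claim follows, so $\alpha_s\le Z_s^{1/4}$, which proves the first bound.

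For the second bound, put $\beta=\alpha/(v(1-v))$. By (4) and (5), a regular word has $\beta\le n^{-3}$ at time $\tau$. Equation (4) also gives $\beta'\le\beta(1+\beta)E^2/2$.

Consider $\ell$ consecutive layers with output probability $t\le1/2$. The product of their factors $E$, multiplied by $1-t$, is the amount by which conditioning on output 1 raises the expected number of ones among the $2^\ell$ inputs. By Hoeffding's lemma and Jensen's inequality, this amount is at most $\sqrt{2^{\ell-1}\ln(1/t)}$. Since $t\ge N^{-3}$, we get $\prod(E^2/2)\le6n$. The case $t>1/2$ is symmetric. By induction, $\beta\le12n^{-2}$ from time $\tau$ onwards, which proves the second bound. ∎

### C. Proof of Theorem 1

For indicators that are increasing functions of independent variables, the total variation distance between their sum and the Poisson law with the same mean is at most
$$\sum_{s\ne s'}{\rm Cov}(I_s,I_{s'})+\sum_s(\mathbb EI_s)^2,$$
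see [18, Ch. 2]. Over the regular words, Lemma 4 bounds this by $2^my^{1/4}\Lambda+12n^{-2}\Lambda^2+y\Lambda\to0$. Lemma 3 accounts for the other words. ∎

## IV. Proof of the Counting Formula for Almost Every BEC

### A. The Inverse Chain

We use the coordinate $x=\ln\frac y{1-y}$ and regard $\psi$ as a function of $x$. Appendix A shows that $\ln\psi$ is Lipschitz and that $c(1+|x|)^{-2}\le\psi\le1$.

Let $F_b$ be the inverse of $t_b$ in this coordinate. Then
$$F_1'=\frac{1+\sqrt y}2,\qquad F_0'=\frac{1+\sqrt{1-y}}2,\qquad |F_b(x)|\le|x|+1.$$
Put $F_s=F_{s_n}\circ\cdots\circ F_{s_1}$.

Both inverse branches map $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ injectively into itself. In the coordinate $x$, this domain is a horizontal strip. Koebe's theorem therefore gives $|F_s^{(i)}|\le C_iF_s'$ on $\mathbb R$, uniformly in $s$.

By (2),
$$P_x(s)=\frac{F_s'(x)\,\psi(F_s(x))}{\rho^n\,\psi(x)} \tag{6}$$
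is a probability law on words of length $n$. Moreover, $\ln P_x(s)$ is Lipschitz in $x$, uniformly in $s$. These laws define a Markov chain $X_j=F_{B_j}(X_{j-1})$, and we write $S_n=B_1\cdots B_n$. The chain acts on densities by an operator $U$ satisfying
$$U^n(\psi g)=\rho^{-n}\psi\sum_sg\circ F_s^{-1}. \tag{7}$$
Our aim is to prove that $U^n$ converges exponentially fast in $L^1$.

An event is *likely* if its complement has probability at most $2^{-cn}$ for large $n$. We write $A\prec A'$ if $A\le2^{\delta n}A'$ is likely for each $\delta>0$. We will often use Markov's inequality in the form
$$\mathbb P\bigl(Q(A|D)>T\,\mathbb P(A|D)\bigr)\le T_0/T, \tag{8}$$
where $Q(\cdot|D)\ge0$ is any kernel of total mass at most $T_0$. The same bound holds for densities.

**Lemma 5 (Mixing).** The chain has a stationary law $\pi$ with finite first moment. For some $\theta<1$ and all bounded Lipschitz functions $g$,
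$$|\mathbb E_xg(X_n)-\pi(g)|\le C\theta^n(1+|x|)(\|g\|_\infty+{\rm Lip}\,g).$$
If $\mathbb E|X_0|$ is bounded and each $g(\cdot,b)$ is bounded and Lipschitz, then $\frac1n\sum_{j<n}g(X_j,B_{j+1})$ is likely within any given $\delta$ of its stationary mean.

The proof is in Appendix B. Let $\chi>0$ be the stationary mean of $-\log F_{B_1}'(X_0)$. From now on, fix $M$ with $\pi(|x|>M-1)<1/8$.

### B. Separation Step: A Map Reveals Its First Letters

**Lemma 6 (Separation).** There are $\kappa\in\mathbb N$ and $r_0,c>0$ with the following property. If $s,\tilde s$ have different first letters and $F_s'(0),F_{\tilde s}'(0)\le r_0$, then there is a set $\Xi\subset\mathbb C$ of at most $\kappa$ points such that
$$|F_s(x)-F_{\tilde s}(x)|\ge cF_s'(0)\min(1,{\rm dist}(x,\Xi))^\kappa\qquad(|x|\le M+1).$$

The proof is in Appendix C. Let $x_j=F_{s_1\cdots s_j}(x)$. Call $s$ *$(w,x)$-central* if $|x_j|>M$ for at most $w/4$ indices $j<w$, and $F'_{s_{j+1}\cdots s_n}(0)\le r_0$ for all other $j<w$. By Lemma 5, $S_n$ is likely $(w,X_0)$-central when $\delta n\le w\le0.9n$.

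**Corollary 2 (Few prefixes).** Take $\kappa+1$ nodes within distance 1 of $x$, at mutual distances at least $\tau\in(0,1]$. Consider a set of $(w,x)$-central words with $F_s'(x)\ge r$ whose values at each node differ by less than $cr(\tau2^{-w})^\kappa$. These words have at most $2^{w/4}$ distinct prefixes of length $w$.

*Proof.* Suppose that two of them first differ at letter $j+1\le w$, with $|x_j|\le M$. The images of the nodes after $j$ steps are $\tau2^{-w}$-separated. One of them is therefore at distance at least $\tau2^{-w-1}$ from $\Xi$, contradicting Lemma 6. So the tree of prefixes branches only where $|x_j|>M$, which happens at most $w/4$ times on each path. ∎

### C. Dimension Step: Subexponential Densities

**Lemma 7 (Entropy of the last letter).** For the stationary chain, $H_*:=H(B_1|X_1)$ equals $\log\rho$.

The proof, in Appendix D, uses the following construction. Given $\delta>0$, choose a kernel $Q(b|x)$, Lipschitz in $x$ and bounded away from 0, such that the stationary mean of $-\log Q(B_1|X_1)$ is less than $H_*+\delta$. Define a law on words by $Q_x(s)=\prod_jQ(s_j|x_j)$, where $x_n=x$ and $x_{j-1}=F_{s_j}^{-1}(x_j)$. By Lemma 5, it is likely that
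$$Q_{X_n}(S_n)\ge2^{-(H_*+\delta)n}. \tag{9}$$

In the rest of this section, $X_0$ has density $f_0(x)=(1+|x|)^{-3}$, and $f_n=U^nf_0$.

**Corollary 3 (Density).** We have $f_n(X_n)\prec1\prec f_0(X_n)$. Consequently, a likely event remains likely if the chain is started from $f_m$, with $\delta n\le m\le n$.

*Proof.* By (6), the joint density of $(X_n,S_n)$ is at most $\rho^{-n}\sup(f_0/\psi)\le C\rho^{-n}$. By (8), (9), and Lemma 7, $\rho^{-n}\prec\mathbb P(S_n|X_n)$. This proves the first relation. The second follows from $|X_n|\le|X_0|+n$. For the last claim, note that $f_m\le2^{\delta'n}f_0$ outside a set of exponentially small $f_m$-mass, for any $\delta'>0$. ∎

### D. Smoothing Step: Flatness at Fine Scales

Fix an even Schwartz function $\omega$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\omega_h=h^{-1}\omega(\cdot/h)$ and $\Delta_h=\omega_h-\omega_{2h}$.

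**Lemma 8 (Projections).** Let $D\ge1$, $p=D(D+1)$, $q=p/(p-1)$, and $0<h\le\lambda$. Let $\Theta$ be a measure of mass at most 1 on polynomials $a_0+\cdots+a_Dt^D$ with $|a_1|,\dots,|a_D|\le\lambda$. Suppose that each cube of side $h$ in coefficient space has mass at most $Ah$. If $\Theta_t$ is the image of $\Theta$ under evaluation at $t$, then for every $\delta>0$,
$$\int_0^1\|\Delta_h*\Theta_t\|_q^q\,dt\le C_{D,\delta}\,(\lambda/h)^\delta A^{q-1}.$$

The proof is in Appendix E. We take $D=8\kappa$ and $\eta_0=1/(20\kappa)$.

Let $\nu_x^n$ be the law of $X_n$ given $X_0=x$. Define the slope class $L(s,x)=\lfloor-\log F_s'(\lfloor x\rfloor)\rfloor\in[0,n]$. Let $\nu_{x,L}$ be the part of $\nu_x^n$ that comes from words of class $L$. For $\alpha\in[0,1]$, consider the following statement.

> $\mathsf S(\alpha)$: There is $\beta\in(0,1]$ such that, simultaneously for all integers $0\le u\le\beta n$,
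> $$\nu^n_{X_0}([X_n-h,X_n+h])\prec2^{\alpha u}h,\qquad h=2^{-L(S_n,X_0)-u}.$$

Apply (8) to the pair formed by the class and the dyadic interval of length $h$ containing $X_n$. This shows that we obtain equivalent statements by enlarging the interval by a constant factor, or by using the $\nu_{X_0,L}$-mass of that dyadic interval.

The statement $\mathsf S(1)$ holds. It suffices to check $u=0$. Moving $x$ within a unit interval changes $P_x(s)$ by a bounded factor and $F_s(x)$ by $O(2^{-L})$. So the mass in question is at most $C/f_0(X_0)$ times the $f_n$-mass of an interval of radius $C2^{-L}$ around $X_n$. By (8) and Corollary 3, this is $\prec2^{-L}$.

**Lemma 9 (One smoothing round).** Assume $\mathsf S(\alpha)$, and let $\delta,\delta'>0$. For large $n$ and $\delta n\le u\le\beta n/4$, we can write $\Delta_{2^{-L-u}}*\nu_{x,L}=g_{x,L}+e_{x,L}$ with
$$\sum_L\mathbb E\|g_{X_0,L}\|_q^q\le2^{\delta'n+(\alpha-\eta_0)(q-1)u},\qquad\sum_L\mathbb E\|e_{X_0,L}\|_1\le2^{-cn}.$$

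*Proof.* Put $w=\lfloor u/(4\kappa)\rfloor$ and $h=2^{-L-u}$, and take $\delta''$ much smaller than $\delta'$. Call a word $s$, with prefix $v$ of length $w$, *good for $x$* if it is $(w,x)$-central and
$$\nu^{n-w}_{F_v(x)}\bigl([F_s(x)-Ch,F_s(x)+Ch]\bigr)\le2^{\delta''n}\bigl(2^u/F_v'(x)\bigr)^\alpha h.$$
The word $S_n$ is likely good for $X_0$. Indeed, $\mathsf S(\alpha)$ applies to the last $n-w$ steps, with parameter $u-\log F_v'(x)+O(1)\le\beta(n-w)$, and Corollary 3 allows the starting density $f_w$.

Take a dyadic interval $I$ of length $2^{-w}$ inside $|x|\le2^{\delta''n}$. Pick $x_I\in I$ at which the probability of not being good is at most its average over $I$. Parametrize $I$ by $[0,1]$, and replace each $F_s$ by its Taylor polynomial of degree $D$. For words of class $L$, the error is $O(h2^{-u})$, and the nonconstant coefficients are $O(2^{-L-w})$. Let $\Theta$ give weight $P_{x_I}(s)$ to the polynomial of each word of class $L$ that is good for $x_I$.

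Words in one cube of side $h$ have values within $Ch$ of each other on $I$. Since $h$ is much smaller than $2^{-L-2\kappa w}$, Corollary 2 leaves at most $2^{w/4}$ prefixes $v$. By (6), each has probability at most $F_v'(x_I)\rho^{-w}/\psi(x_I)$. Using $\alpha\le1$ and $\rho^2\ge2$, we find that the cube has mass at most
$$C\,2^{w/4}\rho^{-w}2^{3\delta''n+\alpha u}h\le C\,2^{3\delta''n+(\alpha-\eta_0)u}h.$$

Let $g_{x,L}=\Delta_h*\Theta_t$, where $t$ is the parameter of $x\in I$. Lemma 8 gives the first bound. The remainder comes from the words that are not good, the Taylor error, the change of weights by a factor $1+O(2^{-w})$, and the omitted values of $x$. Each of these has exponentially small mean $L^1$ norm. ∎

**Lemma 10 (Flatness).** There is $\beta>0$ such that, for every $\delta\in(0,\beta)$,
$$\sum_L\mathbb E\bigl\|(\omega_{2^{-L-\lfloor\beta n\rfloor}}-\omega_{2^{-L-\lceil\delta n\rceil}})*\nu_{X_0,L}\bigr\|_1\le C2^{-cn}.$$

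*Proof.* We first show that $\mathsf S(\alpha)$ implies $\mathsf S(\alpha')$, where $\alpha'=\max(\alpha-\eta_0,0)$. Fix $\delta>0$ and $u_0=\lceil\delta n\rceil$. For $u\le u_0$, the statement $\mathsf S(1)$ gives the desired bound up to a factor $2^{O(\delta n)}$.

For $u>u_0$ and $h=2^{-L-u}$, write
$$\omega_h=\omega_{2^{-L-u_0}}+\sum_{u_0<i\le u}\Delta_{2^{-L-i}}.$$
Use $\mathsf S(1)$ for the first term. For the others, use Lemma 9 and the inequality $\int_{|g|>T}|g|\le T^{1-q}\|g\|_q^q$. It follows that $\omega_h*\nu_{X_0,L}$ is bounded by $2^{O(\delta n)+\alpha'u}$, up to an error of exponentially small mean $L^1$ norm.

Now convolve with the Fejér kernel of bandwidth $1/h$. This kernel absorbs $\omega_h$, is nonnegative, and is at least $c/h$ on $[-h,h]$. Hence dyadic intervals of length $h$ with mass above $2^{O(\delta n)+\alpha'u}h$ have exponentially small expected total mass. This is $\mathsf S(\alpha')$.

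After finitely many rounds, we reach $\mathsf S(0)$. One more application of Lemma 9 makes both of its bounds exponentially small. The measure $\nu_{x,L}$ is supported in $[-|x|-n,|x|+n]$, the kernels decay rapidly, and $|X_0|\prec1$. Hölder's inequality therefore converts the $L^q$ bound into an $L^1$ bound. Summing over $u$ completes the proof. ∎

### E. Proof of Theorem 3

Let $g$ have integral 0 and total variation at most 1, with $|g|\le f_0$. We claim that
$$\|U^ng\|_1\le C2^{-cn}. \tag{10}$$
The function $g_m=U^mg$ satisfies $|g_m|\le f_m$ and has total variation at most $C^m$. Choose $m=\lfloor\beta_1n\rfloor$, with $0<\beta_1\le1$ small enough that $C^m\le2^{\beta n/2}$. We have
$$U^ng_m=\sum_L\int g_m(x)\,\nu_{x,L}\,dx.$$

First replace $\nu_{x,L}$ by its convolution with $\omega_{2^{-L-\lfloor\beta n\rfloor}}$. Convolution with $\omega_h$ changes a function in $L^1$ by at most $Ch$ times its variation. Applying this to each word and each unit interval of $x$ bounds the total change by $C2^{-\beta n/2}$. By Lemma 10 and Corollary 3, we may then replace $\lfloor\beta n\rfloor$ by $\lceil\delta n\rceil$ at exponentially small cost.

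Pair the result with any function $\vartheta$ bounded by 1. We get $\int g_mJ$, where
$$J(x)=\sum_sP_x(s)\,\bigl(\omega_{2^{-L(s,x)-\lceil\delta n\rceil}}*\vartheta\bigr)(F_s(x)).$$
The function $J$ is bounded, and it is $C2^{\delta n}$-Lipschitz between consecutive integers. Modifying it within distance $2^{-\delta n}$ of the integers makes it globally $C2^{\delta n}$-Lipschitz, at exponentially small cost by Corollary 3. Lemma 5 then gives $|\int g_mJ|\le C2^{\delta n}\theta^m$. For small $\delta$, this proves (10).

Apply (10) to a multiple of $f_1-f_0$. It follows that $f_n$ converges exponentially fast in $L^1$ to a probability density, which we write as $\psi\varphi$.

We check that $\varphi>0$ almost everywhere. The set $\{\varphi>0\}$ has positive measure and is mapped into itself by each $F_s$, up to null sets. As in Lemma 2, every $x$ equals $F_s(x')$ for some bounded $x'$ and words $s$ with $F_s'(x')$ arbitrarily small. By bounded distortion, no $x$ is a density point of $\{\varphi=0\}$. So this set is null, and we redefine $\varphi$ on it.

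Finally, let $g_y(v)=\mathbf 1\{v\le y\}-1+v$. Since $\sum_sZ_s=N\varepsilon$,
$$\sum_sg_y(Z_s)=\#\{s:Z_s\le y\}-N(1-\varepsilon).$$
In the coordinate $x$, the function $\psi g_y$ has variation $O(1)$ and is bounded by $Cn^3f_0$. By the symmetry of $\psi$, its integral is $-G(y)$. Equations (7) and (10) give
$$\int\psi\,\Bigl|\rho^{-n}\sum_sg_y\circ F_s^{-1}+\varphi\,G(y)\Bigr|\,dx\le Cn^32^{-cn}.$$
Put $\eta=c/3$, and take a grid of $O(nN^\eta)$ thresholds with spacing $N^{-\eta}$ in the coordinate $x$. Markov's inequality and the Borel–Cantelli lemma prove the formula on the grid, for almost every $\varepsilon$. Monotonicity in $y$ extends it to the whole range. ∎

## V. Proof of the Scaling Law

*Proof of Theorem 2.* Fix $\varepsilon$ as in Theorem 3. Lemma 1 gives $\ln(1/y_N)=n\ln\rho+O(\log n)$ and $\psi(y_N)\sim\psi(\rho^{-n})=\Theta(n^{\gamma-1})$. For fixed $z'$, it also gives
$$G(y_Ne^{-z'})=G(y_N)+(z'+o(1))\psi(y_N).$$
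Since $N^{-\eta}=o(\psi(y_N))$, for every $\delta>0$ the information set eventually contains $\{Z_s\le y_Ne^{-z-\delta}\}$ and is contained in $\{Z_s\le y_Ne^{-z+\delta}\}$.

For $y=y_Ne^{-z'}$, Theorem 3 yields
$$\sum_{Z_s\le y}Z_s=\int_0^y\#\{s:v<Z_s\le y\}\,dv=\rho^n\varphi(\varepsilon)\int_0^y\frac{\psi(v)}{1-v}\,dv+o(1).$$
The function $\psi$ is slowly varying at 0, so the last integral is asymptotic to $y\psi(y)$. The sum therefore tends to $e^{-z'}$. Thus $\Lambda\to e^{-z}$, and Theorem 1 applies. ∎

*Proof of Corollary 1.* The function $\Pi_k(e^{-z})$ decreases from 1 to 0. Hence
$$1-\varepsilon-R^*=\varphi(\varepsilon)N^{-1/\mu}\bigl(G(y_N)+O(\psi(y_N))\bigr).$$
Lemma 1 gives the expansion with $\Phi(t)=(\ln\rho)^\gamma\Phi_1(t+\log\ln\rho)$. A positive gap of pure power order is eventually much larger or much smaller than this expression. By monotonicity in $R$, the error probability then tends to 0 or 1. It tends to 1 when $z<0$ in (1), and along $R=\lceil N(1-\varepsilon)\rceil/N$. ∎

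## VI. Concluding Remarks

On almost every erasure channel, the gap of polar codes under SC decoding contains a logarithmic factor. A fixed number of genie helps changes the error curve only within the narrow transition window.

Theorem 1 holds for every $\varepsilon$. The other results exclude an unspecified null set, so they do not certify any individual value such as $\varepsilon=1/2$. The constant $\eta$ is not explicit, and we do not decide whether $\Phi$ is constant. Other channels, SC list decoding, and MAP decoding are not covered.

## Appendix

### A. Proof of Lemma 1

Let $2\mathcal L\psi$ denote the right side of (2). If $\psi\ge0$ is smooth and concave and $a(v)=(1+v)\psi(v)$, then
$$va''-a'=v(1+v)\psi''-\bigl(\psi+(1-v)\psi'\bigr)\le0.$$
So $a(\sqrt y)$ is concave. By approximation, $\mathcal L$ preserves nonnegative symmetric concave functions. Those with $\psi(1/2)=1$ form a convex set that is compact under locally uniform convergence, and on this set $1\le\mathcal L\psi(1/2)\le1+2^{-1/2}$. The Schauder–Tychonoff theorem gives a solution of (2).

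Concavity gives $y(1-y)|\psi'|\le\psi$, so $\ln\psi$ is Lipschitz in $x$. Iterating $\psi(y)\ge\psi(\sqrt y)/4$ gives $\psi\ge c(1+|x|)^{-2}$. Since $F_0'+F_1'\ge3/2$, equation (6) implies $(3/2)^n\le\sum_sF_s'(0)\le Cn^2\rho^n$. Hence $\rho\ge3/2$.

Now put $A(u)=\psi(e^{-u})$. For $u\ge1$, equation (2) reads
$$\rho A(u)=e^{O(e^{-u/2})}\bigl(\tfrac12A(u/2)+A(u+\ln2)\bigr).$$
Iterate on the last term. Let $J$ be geometric with $\mathbb P(J=j)=(\rho-1)\rho^{-j-1}$, and put $A_i(v)=2^{i(1-\gamma)}A(2^iv)$. For $v\ge1$, we obtain
$$A_{i+1}(v)=e^{O(e^{-2^i})}\,\mathbb EA_i(v+2^{-i-1}J\ln2).$$
So $A_i(v)$ is within a factor $e^{O(e^{-2^l})}$ of $\mathbb EA_l(v+\ln2\sum_{l<j\le i}2^{-j}J_j)$, where the $J_j$ are independent copies of $J$. For fixed $l$, this expectation converges locally uniformly as $i\to\infty$.

Hence $A_i$ converges locally uniformly to a positive continuous function $A_\infty$, with $A_\infty(2v)=2^{\gamma-1}A_\infty(v)$. This proves the asymptotics of $\psi$. Those of $G$ follow by integration, since $\gamma>0$. ∎

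### B. Proof of Lemma 5

Concavity gives $\psi(\sqrt y)\ge\psi(y)/2$, so $P_x(b)\ge1/(4\rho)>1/7$. One of the two maps halves $|x|$, up to an additive constant. Thus $V(x)=1+|x|$ satisfies $\mathbb E_xV(X_1)\le\frac{13}{14}V(x)+C$. In particular, a stationary law with finite first moment exists.

Since $F_b'\le1$ and $F_0'+F_1'<1.71$, there is $\theta_0<1$ with
$$\sum_{|s|=m}P_x(s)|F_s(x)-F_s(x')|\le\theta_0^m|x-x'|.$$
The chains from $x$ and $x'$ can be coupled so that both use $s$ with probability at least $e^{-C|x-x'|}P_x(s)$.

Use the distance $\min(1,|x-x'|/\tau)$, with $\tau$ small. For large $m$, the coupling halves the expected distance whenever the initial distance is below 1. On a given bounded set, it also makes the expected distance at most $1-c$. Together with the drift bound, these are the hypotheses of the weak Harris theorem [19, Thm. 4.8], which gives the first assertion.

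For the second, split time into blocks of fixed large length $m$. Call a block *remote* if $V>\sqrt m$ at its start. Over a remote block, the expectation of $V$ is multiplied by at most $C/\sqrt m$. Over any other block, it is multiplied by at most $C$. Hence
$$\mathbb E\,m^{\#\{\text{remote blocks}\}/2}\le C^{n/m}\,\mathbb EV(X_0).$$
For large $m$, the fraction of remote blocks is therefore likely as small as we wish. On the other blocks, the conditional mean of the sum differs from its stationary value by $O(\sqrt m)$. Azuma's inequality finishes the proof. ∎

### C. Proof of Lemma 6

The functions $\Gamma_s=(F_s-F_s(0))/F_s'(0)$ form a normal family on the strip. We first show that no function $\Gamma$ is a limit, as $F_s'(0)\to0$, both of words starting with 0 and of words starting with 1.

Let $\sigma(x)=1/(1+e^{-x})$ and
$$\Psi_s(\zeta)=t_{s_1}\circ\cdots\circ t_{s_n}\bigl(\sigma(F_s(0)+F_s'(0)\zeta)\bigr),$$
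so that $\Psi_s\circ\Gamma_s=\sigma$. We claim that these functions are uniformly bounded on each disc $|\zeta|\le A$ once $F_s'(0)$ is small.

Compare the orbit $v'$ of $\zeta$ with the real orbit $v$ of 0, using $\delta=|v'-v|/(v(1-v))$. Initially, $\delta\le CAF_s'(0)$. A run of ones is a map $v\mapsto v^l$, whose derivative in the coordinate $x$ is $E=l(1-v)/(1-v^l)$. It changes $\delta$ to at most
$$\frac{e^{l\delta(1-v)}-1}{1-v^l}\le e^{E\delta}-1.$$
Runs of zeros are symmetric. Put $\lambda_i=CAF_s'(0)E_1\cdots E_i$. By (5), $\lambda_{i+2}\ge\frac32\lambda_i$, and the last value is $CA$. By induction, $\delta\le2\lambda_i$ as long as $\lambda_i$ is below a small constant. Only $O_A(1)$ runs remain after that, and on each of them $E\delta=O_A(1)$. This proves the claim.

A limit $\Gamma$ thus determines a nonconstant entire function $\Psi$ with $\Psi\circ\Gamma=\sigma$. Along a subsequence with fixed first letters $b_1,b_2,b_3$, we get entire functions satisfying
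$$\Psi=t_{b_1}(\Psi_1),\qquad\Psi_1=t_{b_2}(\Psi_2),\qquad\Psi_2=t_{b_3}(\Psi_3).$$
A value $a$ is *totally ramified* for $g$ if $g-a$ has no simple zero. A nonconstant entire function has at most two such finite values [20, Ch. 2].

If both first letters occur, then $\Psi=\Psi_1^2=1-\tilde\Psi^2$ for some entire $\tilde\Psi$. So $\pm1$ are totally ramified for $\Psi_1$. If $b_2=1$, then 0 is a third such value. If $b_2=0$, then $1+\Psi_1=2-(1-\Psi_2)^2$, so $1\pm\sqrt2$ are totally ramified for $\Psi_2$, and $b_3$ supplies a third value, 0 or 1. Both cases are impossible.

Now divide $F_s-F_{\tilde s}$ by $\max\{F_s'(0),F_{\tilde s}'(0),|F_s(0)-F_{\tilde s}(0)|\}$. If these quotients tended to zero as both derivatives did, then $\Gamma_s$ and $\Gamma_{\tilde s}$ would have a common limit. So, for small $r_0$, the quotients lie in a compact family of nonzero holomorphic functions. By Hurwitz's theorem, they have boundedly many zeros near $[-M-1,M+1]$. After these zeros are divided out, their moduli are uniformly bounded below on that interval. ∎

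### D. Proof of Lemma 7

The chain is stationary here, and it is extended to negative times. Let $[x]_t$ be the dyadic interval of length $2^{-t}$ containing $x$. Put $d=(\chi+\log\rho-H_*)/\chi$. We must show that $d=1$.

*Step 1: $-t^{-1}\log\pi([X_0]_t)\to d$ in $L^1$.* By (6) and Lemma 5, in probability,
$$F'_{S_n}(X_0)=2^{-\chi n+o(n)},\qquad P_{X_0}(S_n)=2^{-(\chi+\log\rho)n+o(n)}.$$
By bounded distortion and (8), the second estimate also holds for the unconditional probability of $S_n$.

Take $t=\lceil(\chi+\delta)n\rceil$. With probability tending to 1, moving $X_n$ to an endpoint of $[X_n]_t$ changes $Q_{X_n}(S_n)$ by a bounded factor. So (8) and (9) give, with probability tending to 1,
$$\pi([X_n]_t)\le\frac{\mathbb P(S_n)}{\mathbb P(S_n|[X_n]_t)}\le2^{-(d\chi-2\delta)n}.$$

Next take $t=\lfloor(\chi-\delta)n\rfloor$. Then $H([X_n]_t|S_n)=o(n)$, and the Markov property gives $H(S_n|X_n)=nH_*$. Hence $H([X_n]_t)\le d\chi n+o(n)$. The two bounds prove Step 1, and they show that $d\le1$. Suppose from now on that $d<1$.

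*Step 2: the dimension is uniform across scales.* Let $\iota_l=-\log\pi([X_0]_{l+m}\,|\,[X_0]_l)$. We claim that
$$\lim_{m\to\infty}\limsup_{K\to\infty}\frac1K\sum_{l\le K}\mathbb E\,|\iota_l/m-d|=0. \tag{11}$$
Let $W_l=B_{-j+1}\cdots B_0$, where $j=j(l)$ is the least integer for which $F'_{W_l}(0)\le2^{-l}$. Then $F'_{W_l}(0)\ge c2^{-l}$, each $j$ serves boundedly many $l$, and $j(K)\le CK$ with probability tending to 1.

By stationarity and Step 1, two properties therefore hold with probability close to 1, on average over $l$. First, $|X_{-j}|\le A$ for a large constant $A$. Second, the interval of radius $C_A2^{-m}$ around $X_{-j}$ has $\pi$-mass at most $2^{-(d-\delta)m}$.

Given $W_l$, the law of $X_{-j}$ has density at most $Ce^{C|x|}$ with respect to $\pi$. Also, $F_{W_l}([-A,A])$ meets $O_A(1)$ intervals of level $l$. So, again with averaged probability close to 1,
$$\mathbb P([X_0]_{l+m}\,|\,[X_0]_l,W_l)\le2^{-(d-2\delta)m}.$$
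By (8), $\iota_l\ge(d-3\delta)m$ in the same sense. The average of $\mathbb E\iota_l$ tends to $dm$ by Step 1, and (11) follows.

*Step 3: the maps carry entropy below their natural scale.* The support of $\pi$ is invariant under the contractions $F_{01}$ and $F_{10}$, which have different fixed points. So some unit interval contains $\kappa+1$ disjoint closed intervals of positive $\pi$-mass. Choose a node $x_i$ in each, and let $S$ have length $n$ and law $P_{x_0}$. Put $T=\lfloor\chi n\rfloor$ and $K=(\kappa+2)n$.

By Corollary 2 with $w=\lfloor0.9n\rfloor$, the entropy of $S$ given all the $[F_S(x_i)]_K$ is at most $0.325n+o(n)$. On the other hand,
$$H(S)=(\chi+\log\rho)n+o(n),\qquad H([F_S(x_0)]_T)\le T+o(n).$$
Each $[F_S(x_i)]_T$ is determined by $[F_S(x_0)]_T$ up to entropy $o(n)$. Since $\log\rho>0.58$, we obtain
$$\sum_iH\bigl([F_S(x_i)]_K\,\big|\,[F_S(x_i)]_T\bigr)\ge n/4.$$
Conditional entropy is concave in the law, $P_{x_i}\ge cP_{x_0}$, and the nodes were arbitrary. Thus, for $x\sim\pi$ and $S\sim P_x$,
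$$H\bigl([F_S(x)]_K\,\big|\,[F_S(x)]_T,x\bigr)\ge c_2n.$$

Let $u=\lfloor c_2n/6\rfloor$. Round $F_S'(x)$ to a power $r$ of $1+2^{-u}$, and put $Y=F_S(x)/r$. Conditioning on $r$ and $[Y]_{2u}$ costs entropy at most $3u+o(n)$. So there are $\epsilon>0$, independent of $n$, and a level $a\in[2u,K]$ such that
$$H([Y]_{a+u}\,|\,[Y]_a,r,x)\ge\epsilon u. \tag{12}$$

*Step 4: entropy growth.* Given $I=[X_0]_a$, draw $x$ independently from the conditional law $\pi_I$. Given $x$, the law of $(S_n,X_0)$ is within $O(2^{-a})$ of $P_x\otimes\pi_I$ in total variation. Moreover,
$$X_n/r=Y+X_0-x+O(2^{-a-u}),\qquad\mathbb E|T+\log r|=o(n).$$
Let $\xi$ be the law of $Y$ given $[Y]_a,r,x$, and let $H_t$ denote entropy at dyadic level $t$. By Step 1 and concavity,
$$du+o(n)=H([X_n]_{T+a+u}\,|\,[X_n]_{T+a})\ge\mathbb EH_{a+u}(\xi*\pi_I)-o(n). \tag{13}$$

We use Hochman's theorem [10, Thm. 2.8], in the form [11, Thm. 3.2]. For $\epsilon'\in(0,1)$, $m\ge1$, and $\tau>0$ small in terms of $\epsilon'$, there is $\delta>0$ such that the following holds for large $u$. Let $\xi,\xi'$ be laws whose supports have diameter at most $2^{-a}$, with $H_{a+u}(\xi)>\epsilon'u$. Draw $l$ uniformly from $[a,a+u]$, and condition $\xi'$ on a $\xi'$-random interval of level $l$. If the resulting law has $H_{l+m}<(1-\epsilon')m$ with probability above $1-\tau$, then
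$$H_{a+u}(\xi*\xi')\ge H_{a+u}(\xi')+\delta u.$$

Take $\epsilon'=\min(\epsilon,1-d)/2$. By (11) and (12), the hypotheses hold for $\xi'=\pi_I$ with probability at least $\epsilon/4$. In all cases, convolution lowers entropy by at most $O(1)$. Since $\mathbb EH_{a+u}(\pi_I)=du+o(n)$, this contradicts (13). ∎

### E. Proof of Lemma 8

By scaling, assume $\lambda=1$, and put $K=1/h$. Let $g(t,x)$ have frequencies of magnitude between $K/2$ and $2K$ in $x$. Write $a(t)=\sum_ia_it^i$ and $\mathcal Rg(a)=\int_0^1g(t,a(t))\,dt$. We first prove that
$$\int_{\mathbb R\times[-1,1]^D}|\mathcal Rg|^p\,da\le C_\delta K^{-D+O(\delta)}\|g\|_p^p. \tag{14}$$

We use the following form of decoupling, obtained from [14] by interpolation and Hölder's inequality. Split the curve $(t,\dots,t^j)$, $0\le t\le1$, into $E$ arcs of equal parameter length. If the functions $g_i$ have Fourier supports within $O(E^{-j})$ of the respective arcs, then for $p\ge j(j+1)$,
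$$\Bigl\|\sum_ig_i\Bigr\|_p^p\le C_\delta E^{p-1-j(j+1)/2+\delta}\sum_i\|g_i\|_p^p.$$

Put $E=\lceil K^\delta\rceil$. At a cost of $K^{O(\delta)}$, we may restrict the frequencies of $g$ to an interval of relative length $E^{-D}$ around some $K'$. Let $\mathcal A(\ell)\ell^{p-1}$ be the best constant in (14) when $t$ is integrated only over $[0,\ell]$. Hölder's inequality gives $\mathcal A(\ell)\le2^D$.

Replacing $g(t,x)$ by $g(t,x+Q(t))$, for a polynomial $Q$, shows that the same bound holds on each translate of the coefficient box. Up to a constant, it therefore also holds with a rapidly decreasing weight, and for any subinterval of $[0,1]$ of length $\ell$.

Suppose that $j\le D$ and $K\ell^j\ge E^D$. Split $[0,\ell]$ into $E$ equal intervals, and fix all coefficients except $a_1,\dots,a_j$. Multiply by a Schwartz cutoff in these variables with bounded Fourier support. After the $i$-th frequency is divided by $K'\ell^i$, the $E$ pieces satisfy the hypothesis of decoupling. Hence
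$$\mathcal A(\ell)\le C_\delta E^{-j(j+1)/2+\delta}\mathcal A(\ell/E).$$
Iterate from $\ell=1$, always taking the largest admissible $j$. There are $O(1/\delta)$ steps, and $j\ge i$ in at least $(\log_EK-D)/i$ of them. So the sum of the numbers $j(j+1)/2$ is at least $D(\log_EK-D)$. This proves (14).

The function $\mathcal Rg$ has Fourier support in a ball of radius $CK$. Thus $|\mathcal Rg|^p$ is bounded by a constant times its convolution with a rapidly decreasing kernel of width $h$. The convolution of $\Theta$ with that kernel is $O(AK^D)$, and it decays rapidly outside the coefficient box. By (14),
$$\int|\mathcal Rg|^p\,d\Theta\le C_\delta AK^{O(\delta)}\|g\|_p^p.$$
Apply this to $\Delta_h*g$ for an arbitrary $g\in L^p$. Hölder's inequality and duality give the lemma. ∎
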